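# Learning Factored Regular Languages When the Factors Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which finite-state constraints can be learned efficiently from positive data when the learner knows their form but not which symbols play which roles in them. Grammars are intersections of arbitrarily many clauses, each the union of a bounded number of constraints, and efficiency is measured against the size of the alphabet. Every finite set of regular constraint forms is assigned a computable integer, its characteristic. If the characteristic is not 1, then for every clause width there is a polytime iterative learner making polynomially many mind changes. If it is 1, then for some clause width the VC dimension is superpolynomial, so no learner is efficient. The learnable sets of forms are exactly those closed in the pro-$p$ topology for a common prime $p$. In contrast, polynomial-size factored automata fixed in advance suffice only for the Strictly Piecewise forms.

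## 1 Introduction

In this paper we ask when the factors of a factored grammar can be left for the learner to find. Heinz and Rogers (2013) showed that the languages obtained by deleting parts of a *given* sequence of DFAs are efficiently identifiable from positive data. Their motivation was the size of phonemic inventories: with forty symbols, a representation exponential in the alphabet is implausible. The same difficulty returns in choosing the factors. A constraint such as "members of $A$ and $B$ alternate, ignoring other symbols" has exponentially many instances, one for each choice of $A$ and $B$, and the learner cannot keep a factor for each.

We give a decidable classification, covering all regular forms of constraint and all learners, of when this difficulty can be overcome for every bounded clause width (Theorem 3). For families closed under union and inverse homomorphism it also settles the case of plain intersections. The maximal learnable families of that kind correspond one-to-one to the primes (Corollary 2).

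Earlier results treat particular forms. A single unknown tier can be learned efficiently (Jardine and McMullin, 2017), and there are learners for restricted systems of several tiers (McMullin et al., 2019). Conjunctions of modular equations can be learned by linear algebra (Helmbold et al., 1992; Bertoni et al., 1995). Gavaldà et al. (2006) give a partial algebraic classification for the transposed problem, in which the word is unknown and the examples assign monoid elements to its letters. The dimensions studied here are versions of the non-redundancy and chain length of constraint satisfaction problems (Bessiere et al., 2020; Brakensiek et al., 2025, 2026). That work concerns relations of fixed arity, for which both quantities are always polynomial. Here the arity is the length of a word, and is unbounded.

## 2 Preliminaries

The empty word is $\lambda$, and $\Sigma$ is an alphabet of $n$ letters. The minimal DFA of a language is taken to be complete. We write $qw$ for the state reached from $q$ on $w$, and $q\le r$ if every word accepted from $q$ is accepted from $r$. Note that $q\le r$ implies $qw\le rw$. A *component* is a maximal set of mutually reachable states.

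A language is Strictly Piecewise (SP) iff it is closed under subsequence. Equivalently, it is $\mathrm{SP}_j$ for some $j$, that is, defined by forbidding subsequences of length at most $j$ (Rogers et al., 2010).

For a prime $p$, a *$p$-group* is a finite group whose order is a power of $p$. A subset $Z$ of a free group $F$ is *closed in the pro-$p$ topology* iff for each $f\notin Z$ there is a homomorphism $\theta$ to a $p$-group with $\theta(f)\notin\theta(Z)$. Translates and conjugates of closed sets are closed.

We rely on two published theorems.

**Theorem 1 (Ribes and Zalesskii, 1994)** *Give a finitely generated free group $F$ the pro-$p$ topology. If $F$ acts on a finite set through a $p$-group, every free factor of a point stabilizer is closed. Every product $H_1\cdots H_r$ of finitely generated closed subgroups is closed.*

**Theorem 2 (Kaibel and Weltge, 2015)** *Consider pairs $(S,T)$ of subsets of a $d$-element set. If a collection of rectangles $\mathcal X\times\mathcal Y$ covers every pair with $S\cap T=\varnothing$ and no pair with $|S\cap T|=1$, it has at least $1.5^d$ members.*

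### 2.1 Efficient identification in the limit

A *text* for $L$ lists all and only the words of $L$, with repetitions and pauses allowed. A learner *identifies* a class iff on every text for every $L$ in the class its hypotheses converge to one grammar for $L$ (Gold, 1967). It is *iterative* iff each hypothesis depends only on the previous hypothesis and the current word.

A sequence of classes, one for each alphabet size $n$, is *efficiently learnable* iff an iterative learner, given $n$, identifies the $n$th class with $n^{O(1)}$ mind changes. Updating on a word $w$, and testing $w$ against a hypothesis, must take time polynomial in $n+|w|$. Hypotheses need not belong to the class.

A class *shatters* a set of words iff its members cut out every subset of that set. Its *VC dimension* is the largest size of a shattered set. Superpolynomial VC dimension excludes PAC learning from polynomially many examples, even with negative examples and unlimited time (Blumer et al., 1989). It excludes efficient identification too.

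**Lemma 1** *If a class closed under intersection shatters $N$ words, every learner that identifies it makes at least $N$ mind changes on some text.*

**Proof** Choose $L_0$ containing all $N$ words, and $L_j$ containing all but the $j$th. The languages $L_0\cap\dots\cap L_j$ form a strict chain with $N+1$ members. Present a text for the smallest until the learner conjectures it, continue with a text for the next, and so on. □

## 3 Classes with unknown factors

In this section we define the classes to be learned and the invariant that classifies them.

**Definition 1** *A* schema *is a regular language $K\subseteq\Gamma^*$. An* instance *of $K$ is a language $h^{-1}(K)$, where $h:\Sigma^*\to\Gamma^*$ is a homomorphism. For a finite nonempty set $\mathcal K$ of schemas, a* $k$-clause *is a union of between one and $k$ instances of members of $\mathcal K$. The class of all intersections of $k$-clauses over $\Sigma$ is $\mathcal L_k(\mathcal K,n)$.*

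The letters of $\Gamma$ are roles. The map $h$ assigns roles to symbols and erases the symbols that are off the tier. Each instance has its own $h$, and there is no limit on the number of clauses. A clause is violated only when all its instances are, as with locally conjoined constraints in phonology (Smolensky, 2006). Thus $\mathcal L_k$ is an analogue for automata of the $k$-CNF formulas that Valiant (1984) learned from positive examples.

**Definition 2** *A schema $K$ has a* blocker *iff there are words $u,x,v$ with $uv\notin K$ and $ux^jv\in K$ for all $j\ge1$.*

**Definition 3** *Let $C$ be a component of the minimal DFA of $K$. A* congruence *on $C$ is an equivalence $\sim$ such that $a\sim b$ implies $a\gamma\sim b\gamma$ whenever $\gamma\in\Gamma$ and $a\gamma,b\gamma\in C$. Its* difference group *$G(\sim)$ is the abelian group with a generator $[a,b]$ for each $a\sim b$, and relations*

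$$[a,b]+[b,c]=[a,c],\qquad [a,b]=[a\gamma,b\gamma]\ \text{ if } a\gamma,b\gamma\in C.$$

**Definition 4** *The* characteristic *$\chi(K)$ is 1 if $K$ has a blocker. Otherwise, consider all congruences other than equality, on all components. Then $\chi(K)$ is the greatest common divisor of the orders of those difference groups that are finite, and is 0 if none is finite. Finally, $\chi(\mathcal K)=\gcd_{K\in\mathcal K}\chi(K)$.*

The characteristic is computable: blockers can be sought in the transition monoid, and there are finitely many difference groups, each finitely presented and abelian.

**Definition 5** *A regular language $K$ is* $p$-closed *iff there is a homomorphism $\theta$ from words to a $p$-group such that $uzv\in K$ and $\theta(z)=1$ imply $uv\in K$.*

For regular languages this is the same as being closed in the pro-$p$ topology on words (see Steinberg, 2000), but only the definition is used below. Our main result is the following.

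**Theorem 3** *For every finite nonempty set $\mathcal K$ of schemas, the following are equivalent.*

*(a) For every $k$, the classes $\mathcal L_k(\mathcal K,n)$ are efficiently learnable.*

*(b) For every $k$, their VC dimension is bounded by a polynomial in $n$.*

*(c) $\chi(\mathcal K)\ne1$.*

*(d) For some prime $p$, every member of $\mathcal K$ is $p$-closed.*

Lemma 1 gives (a)⇒(b). Section 5 proves (c)⇒(d)⇒(a), and Section 6 proves (b)⇒(c).

## 4 A motivating example

Consider the constraints that a word contain *at most one*, *at least one*, or *exactly one* symbol from an unknown set, such as the set of syllables with primary stress. Their schemas are $\{\lambda,a\}$, $a^+$ and $\{a\}$. The three behave quite differently.

The following construction will be used twice. Write $\Sigma=\Delta\cup\{\triangleright,\triangleleft\}$ with $|\Delta|=n-2$. For $S\subseteq\Delta$, let $w_S$ list the letters of $S$ once each, between $\triangleright$ and $\triangleleft$. Given $u,x,v\in\Gamma^*$ and $T\subseteq\Delta$, let $h_T$ send $\triangleright$ to $u$, $\triangleleft$ to $v$, the letters of $T$ to $x$, and the other letters to $\lambda$. Then

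$$h_T(w_S)=ux^{|S\cap T|}v.\tag{1}$$

Call words $w_1,\dots,w_N$ *independent* iff there are clauses $E_1,\dots,E_N$ with $w_i\notin E_j$ exactly when $i=j$. Intersections of these clauses shatter the words.

**Lemma 2** *If $K$ has a blocker, there are $2^{\Omega(n)}$ words of length at most $n$ that are independent for instances of $K$.*

**Proof** Apply (1) to the blocker, with $S,S'$ ranging over the sets of size $\lfloor|\Delta|/2\rfloor$. Then $h_{\Delta\setminus S'}(w_S)\notin K$ iff $S=S'$. □

So "at least one" is not efficiently learnable. "Exactly one" is: each instance is a linear equation in the letter counts, so a learner can keep the affine hull of the count vectors it has seen.

This cannot be done efficiently with factors fixed in advance. Following Heinz and Rogers (2013), a *sub-grammar* of a sequence $\vec{\mathcal A}$ of DFAs is obtained by deleting states, transitions and final markings. Its language is the intersection of the languages of its factors. Call $\vec{\mathcal A}$ a *template* for $K$ iff every instance of $K$ over $\Sigma$ is the language of a sub-grammar. Its *size* is its total number of states and transitions.

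**Theorem 4** *If $K$ is SP, it has templates of size $n^{O(1)}$. Otherwise every template for $K$ has size $\Omega(1.5^n)$.*

**Proof** Suppose $K$ is $\mathrm{SP}_j$. Its instances are closed under subsequence, and a forbidden subsequence of $h(w)$ comes from at most $j$ letters of $w$. So they are $\mathrm{SP}_j$. For each $y\in\Sigma^{\le j}$, take a factor that tracks the longest prefix of $y$ seen as a subsequence, with all states final. Deleting its last final marking forbids $y$.

Otherwise there are $u,x,v$ with $uxv\in K$ and $uv\notin K$. Use (1), and let $\vec{\mathcal B}_T$ be a sub-grammar for $h_T^{-1}(K)$. With each state, transition or final marking of the template, associate the rectangle of pairs $(S,T)$ such that the runs on $w_S$ use it and $\vec{\mathcal B}_T$ lacks it. No pair with $|S\cap T|=1$ is covered. If $S\ne\varnothing$, then $w_S$ belongs to some instance, so the whole template accepts it. If also $S\cap T=\varnothing$, then $\vec{\mathcal B}_T$ rejects it, so $(S,T)$ is covered. Add one rectangle for $S=\varnothing$ and apply Theorem 2. □

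Of the three constraints, then, only "at most one" has small templates.

## 5 Learning classes with unknown factors

In this section we show that schemas whose characteristic is divisible by $p$ can be learned in a lattice of vector spaces over $\mathbb F_p$.

### 5.1 Components and walks

The first step of the next proof adapts the refinement procedure of Margolis et al. (2001).

**Lemma 3** *If a prime $p$ divides $\chi(K)$, then $K$ is $p$-closed. This includes the case $\chi(K)=0$.*

**Proof** *Step 1: each component $C$ embeds in an action of a $p$-group.* Let $\sim_0$ be the universal relation on $C$. Suppose the congruence $\sim_{i-1}$ is not equality. Its difference group is finitely generated, and is infinite or has order divisible by $p$. So it has a nonzero homomorphism $\psi$ to $\mathbb F_p$. Choose a representative $\bar a$ of the class of each $a$, and put $\varphi_i(a)=\psi([a,\bar a])$. For $a\sim_{i-1}b$ we have $\varphi_i(a)-\varphi_i(b)=\psi([a,b])$. Hence, whenever $a\gamma,b\gamma\in C$,

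$$\varphi_i(a\gamma)-\varphi_i(a)=\varphi_i(b\gamma)-\varphi_i(b).\tag{2}$$

Splitting the classes of $\sim_{i-1}$ by the value of $\varphi_i$ therefore gives a strictly finer congruence $\sim_i$.

Eventually $\sim_r$ is equality, and $(\varphi_1,\dots,\varphi_r)$ embeds $C$ in $\mathbb F_p^r$. By (2), the transitions inside $C$ on each letter extend to a permutation that adds to each coordinate a function of the earlier coordinates. Such permutations form a $p$-group.

*Step 2: choosing $\theta$.* Let $F$ be the free group on $\Gamma$. A *walk* follows transitions of the DFA, and may also follow a transition inside a component backwards, reading $\gamma^{-1}$. By Step 1, each component is a connected subgraph of the Schreier graph of an action of $F$ through a $p$-group. The fundamental group of a connected subgraph is a free factor of that of the connected graph containing it. So the labels of closed walks at any state form a finitely generated subgroup of $F$, which is closed by Theorem 1.

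The *route* of a walk consists of its endpoints and the list of transitions on which it changes component. There are finitely many routes. The labels of the walks with a given route form a set

$$Z=H_0g_0\gamma_1H_1g_1\cdots\gamma_jH_jg_j,$$

where the $H_i$ are subgroups of the kind just described. This is a translate of a product of their conjugates, so it is closed. For each route with $1\notin Z$, choose a homomorphism to a $p$-group that separates 1 from $Z$. Let $\theta$ be the direct product of these homomorphisms.

Suppose $z\in\Gamma^*$ and $\theta(z)=1$, and let $q$ be any state. The run from $q$ on $z$ must have a route with $1\in Z$. So some walk from $q$ to $qz$ has a label that freely reduces to $\lambda$.

*Step 3: such a walk ends at a state $\le q$.* Allow walks also to *drop* from any state to a smaller or equal one, reading nothing. Consecutive drops merge. By induction on the length of the label, it suffices to replace two cancelling steps, with a drop between them, by a single drop.

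If the steps read $\gamma^{-1}\gamma$, the walk goes from $b\gamma$ to $b$, drops to some $a$, and goes to $a\gamma$. Here $a\gamma\le b\gamma$, as required.

If they read $\gamma\gamma^{-1}$, it goes from $a$ to $a\gamma$, drops to $b\gamma$, and goes back to $b$ within a component. Choose a word $x$ beginning with $\gamma$ such that $bx=b$. Then $b=bx^j\le ax^j$ for all $j\ge1$. A word accepted from $b$ but not from $a$ would give a blocker. Since $\chi(K)\ne1$ there is none, so $b\le a$.

Thus $qz\le q$ for all $q$ whenever $\theta(z)=1$, which is Definition 5. □

### 5.2 Spans

Fix $k$ and a finite set $\mathcal K$ of $p$-closed schemas. If $\theta_i$ witnesses that $K_i$ is $p$-closed, then the direct product of the maps $\theta_i\circ h_i$ does so for the clause $\bigcup_i h_i^{-1}(K_i)$. So there is a constant $s$, independent of $n$, such that every $k$-clause has a DFA with at most $s$ states and is $p$-closed by way of a group of order at most $s$.

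**Definition 6** *Let $\mu(z)$ be the vector over $\mathbb F_p$ whose entry at $y\in\Sigma^{<s}$ counts the occurrences of $y$ as a subsequence of $z$. Let $e_y$ denote a basis vector indexed by the word $y$. The* span *$V(w)$ of a word $w$ is the space generated by the tensors*

$$e_{\sigma_1\cdots\sigma_r}\otimes\mu(z_0)\otimes\dots\otimes\mu(z_r)$$

*for all factorizations $w=z_0\sigma_1z_1\cdots\sigma_rz_r$ with $\sigma_i\in\Sigma$ and $0\le r<s^2$.*

Different values of $r$ occupy different direct summands. The ambient space has dimension $n^{O(1)}$, and $V(w)$ can be computed in polynomial time. It does not depend on any assignment of roles.

**Lemma 4** *For each $k$-clause $E$ there is a linear functional $\ell_E$ such that $w\in E$ iff $\ell_E$ vanishes on $V(w)$.*

**Proof** Let $\theta:\Sigma^*\to P$ witness that $E$ is $p$-closed. The augmentation ideal of the group algebra $\mathbb F_p[P]$ is nilpotent and has dimension less than $s$, so its $s$th power is zero. Writing each $\theta(\sigma)$ as $1+(\theta(\sigma)-1)$ and expanding gives

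$$\theta(z)=\sum_{|y|<s}\mu(z)_y\prod_{i=1}^{|y|}(\theta(y_i)-1).$$

The coefficient of the identity is thus a linear function $\ell(\mu(z))$. It equals 1 if $\theta(z)=1$, and 0 otherwise. Let $\ell_E$ send $e_y\otimes v_0\otimes\dots\otimes v_r$ to $\prod_i\ell(v_i)$ if $y\notin E$, and to 0 otherwise.

Then $\ell_E$ is nonzero on $V(w)$ iff some factorization has $\sigma_1\cdots\sigma_r\notin E$ and $\theta(z_i)=1$ for all $i$. By $p$-closure, this implies $w\notin E$.

Conversely, suppose $w\notin E$. Run it in the product of the DFA with $P$, which has at most $s^2$ states. Let $z_0$ end at the last visit to the initial state. After each next letter $\sigma_i$, let $z_i$ end at the last visit to the state just entered. These states are distinct, so $r<s^2$. Each $z_i$ is a loop, so $\theta(z_i)=1$ and $\sigma_1\cdots\sigma_r\notin E$. □

**Theorem 5** *If every member of $\mathcal K$ is $p$-closed, then for each $k$ the classes $\mathcal L_k(\mathcal K,n)$ are efficiently learnable.*

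**Proof** A hypothesis is a subspace $W$, stored in reduced echelon form. Its language is $L(W)=\{w\mid V(w)\subseteq W\}$. Begin with $W=0$, and on reading $w$ replace $W$ by $W+V(w)$. Each change raises the dimension, so there are $n^{O(1)}$ changes. Updates and membership tests take polynomial time.

For every clause $E$ of the target $L$, Lemma 4 shows that $W\subseteq\ker\ell_E$ at all times. Hence $L(W)\subseteq L$. The final $W$ contains the span of every word in the text, so its language is $L$. □

This is a lattice learner in the sense of Heinz et al. (2012), with spans in the place of the chisels of Heinz and Rogers (2013). It is consistent, conservative and strongly monotone, and it never overgeneralizes.

## 6 Complexity considerations

This section proves the remaining implication of Theorem 3, in the following form.

**Theorem 6** *If $\chi(\mathcal K)=1$, there is a fixed list $K_1,\dots,K_k$ of members of $\mathcal K$ such that $n^{\omega(1)}$ words of length at most $n$ are independent for clauses of the form $\bigcup_i h_i^{-1}(K_i)$.*

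For counters modulo distinct primes, this is essentially the phenomenon found by Grolmusz (2000). In general we have only difference groups of finite order, and an automaton with such a group may be counter-free. Most of the work is to show that many copies of the automaton, run together, can nevertheless simulate modular counting.

### 6.1 Splitting a conjunction

A Boolean function has *degree at most $d$ modulo $m$* iff it is congruent modulo $m$, on all Boolean inputs, to an integer polynomial of degree at most $d$. The next lemma iterates the construction of Barrington et al. (1994). For related uses of several primes, see Idziak et al. (2022).

**Lemma 5** *Let $m_1,\dots,m_k$ be positive integers with greatest common divisor 1. For infinitely many $D$, the AND of $D$ variables is a conjunction $f_1\wedge\dots\wedge f_k$ in which $f_i$ has degree $o(D)$ modulo $m_i$.*

**Proof** Consider a block of $t$ variables, $y$ of which are zero. For a prime $p$, let $\pi$ be its least power exceeding $\sqrt t$, and let $g_p$ test whether $\pi$ divides $y$. By Lucas's theorem,

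$$g_p\equiv\sum_{i<\pi}(-1)^i\binom yi\pmod p,$$

so $g_p$ has degree $O(\sqrt t)$ modulo $p$. For distinct primes $p,p'$ the product of the two powers exceeds $t$, so $g_p\wedge g_{p'}$ is the AND of the block.

We claim that, for any set $\mathcal P$ of $j+1$ primes, the AND of $t^j$ variables is a conjunction of $2^j$ functions, each of degree $O(t^{j-1/2})$ modulo all but at most one of these primes. This is trivial for $j=0$. For $j>0$, choose distinct $p,p'\in\mathcal P$ and divide the variables into $t^{j-1}$ blocks. Their AND is

$$\bigwedge_{\text{blocks}}g_p\ \wedge\bigwedge_{\text{blocks}}g_{p'}.$$

Apply the claim for $\mathcal P\setminus\{p\}$ to the first outer conjunction. Each resulting function has degree $t^{j-1}\cdot O(\sqrt t)$ modulo $p$. It has degree $O(t^{j-3/2})\cdot t$ modulo all but at most one of the other primes. Treat the second outer conjunction symmetrically. This proves the claim.

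Let $\mathcal P$ consist of 2, 3 and the prime divisors of the $m_i$, and put $D=t^j$. Assign each conjunct to an index $i$ such that its exceptional prime, if any, does not divide $m_i$. Let $f_i$ be the conjunction of those assigned to $i$. It has degree $o(D)$ modulo each prime dividing $m_i$. If $f_i\equiv Q\pmod p$, then $f_i\equiv Q^{p^{a-1}}\pmod{p^a}$, because $f_i$ is Boolean. The Chinese remainder theorem, applied to the coefficients, finishes the proof. □

### 6.2 Pairs and programs

Fix a component $C$ and a congruence $\sim$ on it whose difference group has finite order $m$. Consider finite multisets of pairs $(a,b)$ with $a\sim b$, under three rewriting rules:

1. Insert or delete a pair $(a,a)$.
2. Merge $(a,b),(b,c)$ into $(a,c)$, or split $(a,c)$ into $(a,b),(b,c)$.
3. Replace $(a,b)$ by $(a\gamma,b\gamma)$, if both states are in $C$.

**Lemma 6** *Two multisets with the same sum in $G(\sim)$ can be rewritten into one another.*

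**Proof** Rule 3 can be undone. Given $(a\gamma,b\gamma)$, insert $(a,a)$ and split it into $(a,b),(b,a)$. Change $(b,a)$ to $(b\gamma,a\gamma)$, merge it with the given pair, and delete the result.

So rewriting is an equivalence compatible with multiset union. Its classes form an abelian group, in which $(b,a)$ is inverse to $(a,b)$. This group satisfies the defining relations of $G(\sim)$, so equal sums give equal classes. □

Let $X=\{0,1\}^D$ with $D\ge2$, and let $\mathcal S$ be a family of subsets of $X$ with $X\in\mathcal S$. Call $U\subseteq X$ *expressible* iff its indicator function is congruent modulo $m$ to the sum of the indicators of a list of at most $m|\mathcal S|$ members of $\mathcal S$. Repetitions are allowed. Put $\rho=4m|\mathcal S|$.

Take one *copy* of the DFA for each point of $X^M$. An *instruction* $(Y,\gamma)$ feeds the letter $\gamma$ to the copies in $Y\subseteq X^M$ and leaves the others alone. A *program* is a sequence of instructions, much as in Barrington (1989). In the end, instructions will be the letters of $\Sigma$ and copies will be instances.

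**Lemma 7** *For each $M$ there is a set of $O(\rho^M)$ instructions with the following property. For all expressible $U_1,\dots,U_M$ and all $b\sim b'$, there is a program of length $O(\rho^M)$ over this set which, started with all copies in state $b$, leaves those in $U_1\times\dots\times U_M$ in state $b'$ and the rest in state $b$. The implied constants are independent of $M$.*

**Proof** *Constants.* Let $R=(m|\mathcal S|)^D=(\rho/4)^D$. Consider each pair, each $\epsilon\in\{0,1\}$, and each $0\le j\le R$ with $j\equiv\epsilon\pmod m$. By Lemma 6, fix a rewriting of $j$ occurrences of the pair into $\epsilon$ occurrences. Let $c\ge R$ bound the lengths of these finitely many rewritings and the sizes of all multisets in them. Choose an integer $\tau\ge D^2$ with $\rho^\tau\ge20c\,4^D$, and put $J=D+c\tau$.

*Boxes.* A *box* is a product of $M$ subsets of $X$. Each coordinate is declared *hard* (an expressible set), *easy* (a member of $\mathcal S$), or *fixed* (a singleton). Its *hull* is obtained by replacing the hard sets by $X$. A box with $u$ hard and $f$ fixed coordinates is *admissible* iff

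$$f+u/D\le M/D.$$

We allow the instruction $(Y,\gamma)$ iff $Y$ is a box with no hard coordinates and at most $M/D+J+1$ fixed ones. The number of allowed instructions is at most

$$|\Gamma|\,(|\mathcal S|+1)^M\,2^{M+D(J+1)}=O(\rho^M).$$

We prove the following by induction on $u$. For every admissible box $\Pi$ and all $b\sim b'$, there is a program that acts only inside the hull of $\Pi$ and, when the hull starts in state $b$, leaves $\Pi$ in $b'$ and the rest of the hull in $b$. The lemma concerns the case $u=M$.

If $u\le J$, partition $\Pi$ by fixing its hard coordinates, and feed each part a word leading from $b$ to $b'$. From now on assume $u>J$.

*Cells.* Write $U_t$ for the set at the hard coordinate $t$. Divide the hard coordinates into a set $I_0$ of size $D$, sets $I_1,\dots,I_c$ of size $\tau$, and a nonempty *tail*. For a copy $\xi$ in the hull, a set of hard coordinates is *good* iff $\xi_t\in U_t$ for every $t$ in it. The copy is *inner* if the tail is good, and *outer* otherwise. Its *address* is its restriction to the $J$ coordinates in $I_0\cup\dots\cup I_c$.

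For each $x\in X^{I_0}$ we define $c+1$ *cells*, among the copies in the hull that agree with $x$. The *hub* of $x$ consists of those for which $I_1,\dots,I_c$ are all good. Its $i$th *store* consists of those for which $I_i$ is the only one of these sets that is not good.

Between operations we maintain this invariant. In each cell the inner copies share a state $a$ and the outer copies share a state $a'\sim a$. We say that the cell *shows* $(a,a')$, an entry being nominal if there are no such copies. Copies of the hull that lie in no cell are in state $b$. Initially every cell shows $(b,b)$.

Allowed instructions can feed a word to a single cell, one address at a time. So rule 3 can be applied to the pair a cell shows. Also, since $C$ is a component, a *blank* cell, meaning one that shows some $(a,a)$, can be changed to any other blank.

*Outer moves.* Let $Y$ be a set of one of two kinds:

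- (A) the union of the hubs of all $x$ in a product of $D$ members of $\mathcal S$;
- (B) the union of one hub and one of its stores.

Suppose all cells in $Y$ have outer state $a$, and $a\sim a'$. We show how to change that outer state to $a'$ and change nothing else.

For a tail coordinate $t$ and $y\in X\setminus U_t$, let $Y_{t,y}$ consist of the copies in $Y$ that have $\xi_t=y$ and for which the tail coordinates before $t$ are good. These *pieces* partition the outer copies of $Y$.

Each piece is a box. In case (A) it has one more fixed coordinate than $\Pi$, and at most $u-D-1$ hard ones. In case (B), with the $i$th store, the coordinates in $I_i$ become $X$. The piece then has $D+1$ more fixed coordinates than $\Pi$, and at most $u-D-\tau-1$ hard ones. Since $\tau\ge D^2$, the pieces are admissible in both cases.

Treat the pieces in decreasing order of $t$. When $Y_{t,y}$ is reached, let $Z$ be the set of copies in the hull of $\Pi$ with $\xi_t=y$. It contains the hull of $Y_{t,y}$, and all its copies are outer. Those in $Y$ belong to the current piece or to a piece with smaller $t$, so they are still in state $a$. Those outside $Y$ have states determined by their addresses, and membership in $Y$ is also determined by the address. Now do three things:

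1. Bring $Z\setminus Y$ to state $a$, one address at a time. These instructions have $f+J+1$ fixed coordinates, so they are allowed.
2. All of $Z$ is now in state $a$. Apply the induction hypothesis to $Y_{t,y}$, with the states $a,a'$.
3. Return $Z\setminus Y$ to its former states, one address at a time.

The net effect is to change only $Y_{t,y}$. After the last piece, the outer move is complete.

*Rewriting in the stores.* The stores of each $x$ will hold a multiset of at most $c$ pairs. A store *holds* $(a,a')$ when it shows $(a',a)$. Unused stores are blank.

Suppose the hub shows $(a_1,a_3)$. Make an unused store show $(a_3,a_3)$, and apply a move of kind (B) from $a_3$ to some $a_2\sim a_3$. The hub then shows $(a_1,a_2)$ and the store holds $(a_2,a_3)$. This is a split, and the move from $a_2$ back to $a_3$ is a merge. When $a_2=a_1$, the same two moves transfer a pair from the hub to an unused store, and from a store to a blank hub.

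So each rewriting step can be performed with at most three moves of kind (B): load a pair into the hub, operate on it, and store the result. Rule 1 needs no outer move.

*The program.* Each $U_t$ with $t\in I_0$ comes with a list of members of $\mathcal S$. There are at most $R$ ways to choose one entry from each list. For each choice, make all hubs show $(b',b')$, and apply a move of kind (A), from $b'$ to $b$, to the chosen product. The affected hubs now show $(b',b)$. Transfer each of these pairs to an unused store.

At the end, the stores of $x$ hold $j_x\le R$ occurrences of $(b',b)$. Here $j_x$ is the product, over $t\in I_0$, of the number of entries of the $t$th list that contain $x_t$. So modulo $m$ it is 1 if $x\in\prod_{t\in I_0}U_t$, and 0 otherwise. In the first case, rewrite the multiset to a single occurrence and load it into the hub. In the second, rewrite it to the empty multiset. Finally, make every blank cell show $(b,b)$.

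The inner copies of the loaded hubs are exactly the copies in $\Pi$. They are in state $b'$, and the rest of the hull is in state $b$. This completes the induction.

*Length.* We show by the same induction that the length is at most $\kappa\rho^u$ for a constant $\kappa$. An outer move has at most $2^D$ pieces for each $t$, and different values of $t$ give different numbers of hard coordinates. Summing a geometric series, its recursive calls have total length at most $2^D\kappa\rho^{u-D}$ in case (A), and at most $2^D\kappa\rho^{u-\tau}$ in case (B).

There are at most $(\rho/4)^D$ moves of kind (A) and at most $5c\,2^D$ of kind (B). By $D\ge2$ and the choice of $\tau$, each kind contributes at most $\kappa\rho^u/4$. The remaining instructions number $O(u+1)$, independently of $M$ and $\kappa$. For large $\kappa$ this is at most $\kappa\rho^u/2$, and the base case is covered as well. □

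### 6.3 Independent words

**Proof of Theorem 6** If some schema has a blocker, use Lemma 2. Otherwise there are schemas $K_1,\dots,K_k$, possibly repeated, with congruences other than equality whose difference groups have finite orders $m_1,\dots,m_k$ and $\gcd(m_1,\dots,m_k)=1$.

For each $i$, choose distinct congruent states $b_i,b_i'$. By minimality they can be named so that some word $v_i$ is accepted from $b_i$ and rejected from $b_i'$. Let $u_i$ lead from the initial state to $b_i$.

Fix $\delta>0$. Take $D$ and the $f_i$ from Lemma 5, with degrees at most $d=o(D)$. Let $\mathcal S$ consist of the subsets of $X=\{0,1\}^D$ whose indicators are monomials of degree at most $d$. Since $|\mathcal S|=2^{o(D)}$, we can fix $D\ge2$ so that $4m_i|\mathcal S|\le2^{\delta D}$ for all $i$.

For $x\in X$, let $U_{x,i}$ be the set of $y$ such that $f_i$ is true of the vector of coordinatewise agreements between $x$ and $y$. Each agreement bit is $y_j$ or $1-y_j$, so this substitution does not raise degrees. Reducing coefficients modulo $m_i$ shows that $U_{x,i}$ is expressible for $m_i$. Moreover,

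$$\bigcap_iU_{x,i}=\{x\}.\tag{3}$$

Let $\Sigma$ be the disjoint union of the $k$ instruction sets of Lemma 7. For $\xi\in X^M$, let $h_{i,\xi}$ send an instruction $(Y,\gamma)$ of the $i$th set to $\gamma$ if $\xi\in Y$, and erase every other letter. Put

$$E_\xi=\bigcup_i h_{i,\xi}^{-1}(K_i).$$

For $\eta\in X^M$, let $w_\eta$ be the concatenation of $k$ programs. The $i$th feeds $u_i$ to all copies, takes $\prod_tU_{\eta_t,i}$ from $b_i$ to $b_i'$ by Lemma 7, and feeds $v_i$ to all copies. Then

$$h_{i,\xi}(w_\eta)\notin K_i\iff\xi\in\prod_tU_{\eta_t,i}.$$

By (3), $w_\eta\notin E_\xi$ iff $\xi=\eta$.

We have $2^{DM}$ independent words, and both their lengths and the size of the alphabet are $O(2^{\delta DM})$. Given a large $n$, take the largest $M$ for which this bound is at most $n$, and pad the alphabet with unused letters. This gives $\Omega(n^{1/\delta})$ independent words. Since $\delta$ was arbitrary and the list $K_1,\dots,K_k$ does not depend on it, the theorem follows. □

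This completes the proof of Theorem 3.

## 7 Examples

The counter $(a^p)^*$ has no blocker. Its only congruence other than equality has difference group $\mathbb Z/p$, so its characteristic is $p$. Comparison with it identifies the prime divisors of every characteristic.

**Corollary 1** *A schema $K$ is $p$-closed iff $p$ divides $\chi(K)$.*

**Proof** One direction is Lemma 3. If $K$ is $p$-closed, then Theorem 3 applied to $\{K,(a^p)^*\}$ gives $\gcd(\chi(K),p)\ne1$. □

**Corollary 2** *Let $\mathcal V$ be a family of regular languages closed under union and inverse homomorphism. Then $\mathcal L_1(\{K\},n)$ is efficiently learnable for every $K\in\mathcal V$ iff there is one prime $p$ for which all members of $\mathcal V$ are $p$-closed.*

**Proof** Sufficiency is Theorem 5. If there is no such prime, then by Lemma 3 some finite subset of $\mathcal V$ has characteristic 1. Take $K_1,\dots,K_k$ from Theorem 6. Let $\pi_i$ project the disjoint union of their alphabets onto the $i$th, and put $K=\bigcup_i\pi_i^{-1}(K_i)\in\mathcal V$. Each clause $\bigcup_ih_i^{-1}(K_i)$ is the instance of $K$ given by $\sigma\mapsto h_1(\sigma)\cdots h_k(\sigma)$. Apply Lemma 1. □

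The $p$-closed languages have both closure properties, and the counters show that the families for different primes are incomparable. So they are exactly the maximal learnable families of this kind.

**Characteristic 0.** SP languages and finite languages have singleton components and no blockers, so their characteristic is 0. The alternation schema $(ab)^*$ also has characteristic 0. Its two live states form a component with difference group $\mathbb Z$. Letters act injectively there, so a word that can be repeated indefinitely from a live state eventually returns to it, which excludes blockers. Schemas of characteristic 0 can be added to any set satisfying Theorem 3 without affecting learnability.

**Local constraints.** For fixed $j$, a word can first be recoded as its sequence of $j$-grams, with endmarkers. This enlarges the alphabet only polynomially, so Theorem 5 still applies when roles depend on a bounded context. The Strictly $j$-Local languages then become instances of the schema $\{\lambda\}\subseteq a^*$. The learner therefore covers the mixtures of Strictly Local and Strictly Piecewise constraints of Heinz and Rogers (2013). It does so together with "exactly one" and alternation constraints on any number of unknown, overlapping tiers.

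**Blocking.** The schema over $\{a,b\}$ that forbids the substring $aa$ has the blocker $u=v=a$, $x=b$. So unrestricted intersections of such tier-based constraints (Heinz et al., 2011) have exponential VC dimension.

**A hard schema with neither blockers nor counters.** The live states of $\{ab,baa\}^*$ are $0,1,2,3$, with transitions

$$a:\ 0\mapsto1,\ 2\mapsto3,\ 3\mapsto0,\qquad b:\ 1\mapsto0,\ 0\mapsto2.$$

These are injective on a single component, so there is no blocker. No word of length five keeps two states alive, so the language is star-free. For the universal congruence, put $d_i=[i,0]$. The relations give $d_2=d_3-d_1$, $d_3=-d_1$ and $d_2=-d_1$. The difference group is therefore trivial, and the proof of Theorem 6 applies with $k=1$.

## 8 Conclusion

We have shown that a computable integer decides whether finite-state constraints with unknown roles can be learned efficiently in clauses of every bounded width. When any learner can do so, one that accumulates spans built from subsequence counts modulo a prime can. A polynomial-size list of fixed factors can do so only for Strictly Piecewise schemas.

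Three limits of these results should be noted. The degrees of the polynomials depend on the schemas and the clause width, and may be large. The lower bounds allow arbitrarily many clauses, so they do not exclude learners whose cost grows with the size of the target grammar. Finally, the classification does not settle every isolated schema at width one. Running several of our learners in parallel handles any finite intersection of schemas that are closed for different primes, such as $(a^6)^*$. Whether these are the only schemas that are efficiently learnable at width one remains open.
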